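# GLOBAL OPTIMALITY UNDER AN EIGENVALUE GAP FOR THE NEAREST CORRELATION MATRIX WITH FACTOR STRUCTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding the $k$ factor correlation matrix nearest to a symmetric matrix $A$ in the Frobenius norm is a nonconvex problem with nonlinear constraints. For $k=1$, Borsdorf, Higham, and Raydan showed that a stationary point of the objective function is a local minimizer if it has at least three nonzero elements and a sufficiently small residual. We obtain global results for every $k$. For any symmetric $A$, a stationary point is the global minimizer, unique up to rotation, if an associated eigenvalue gap exceeds 2. This constant is best possible. If $A$ is a correlation matrix whose eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ satisfy $\lambda_k-\lambda_{k+1}>2+\min\{1,2\lambda_{k+1},2/\lambda_{k+1}\}$, then up to rotation there is exactly one local minimizer, and all other stationary points are strict saddle points. This threshold is asymptotically sharp as $\lambda_{k+1}\to0$ and as $\lambda_{k+1}\to\infty$. For correlation matrices with $\lambda_k-\lambda_{k+1}\ge4$ we show that a modified principal factors method converges linearly to the constrained global minimizer.

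**Key words.** correlation matrix, factor structure, global minimizer, Hessian, eigenvalue gap, strict saddle point, principal factors method

**AMS subject classifications.** 65F30, 90C26, 62H25

## 1. Introduction

In credit risk and in multivariate statistics the dependence between $n$ variables is often attributed to $k<n$ common factors. The resulting correlation matrix is $C(X)=I+\operatorname{off}(XX^T)$, where $\operatorname{off}(M)=M-\operatorname{diag}(M)$ and the loading matrix $X$ lies in
$$\Omega=\{X\in\mathbb R^{n\times k}:(XX^T)_{ii}\le1,\ i=1:n\}.$$
Fitting this model to a symmetric matrix $A$, which can be assumed to have unit diagonal, gives the problem
$$\min_{X\in\Omega}f(X),\qquad f(X)=\|A-C(X)\|_F^2.\tag{1.1}$$
In factor analysis (1.1) is called the minimum residual problem [4], [5]. Rotating the factors, that is, multiplying $X$ on the right by an orthogonal matrix, does not change $C(X)$.

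Borsdorf, Higham, and Raydan [2, Thm. 3.6] prove that if $k=1$ and $A=C(x)$ then the Hessian of $f$ at $x$ is positive definite exactly when $x$ has at least three nonzero elements. They deduce that, for general $A$, a stationary point of $f$ with this property is a local minimizer if its residual is sufficiently small. This does not tell us how small the residual must be, whether the minimizer is global, or what happens for $k>1$.

Later work includes further numerical methods for (1.1) [9] and hardness results for related decomposition problems [13]. The results closest to ours are the following.

- Saunderson et al. [12] recover an exact decomposition into a diagonal and a semidefinite matrix by convex optimization, provided that the projector onto the range of the latter has diagonal elements less than $1/2$.
- Yeon and Anitescu [14] prove contraction of an alternating spectral iteration, again for exactly decomposable matrices, under conditions involving an eigenvalue gap.
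- Ciccone, Ferrante, and Zorzi [3] give conditions under which such an iteration converges to a local minimizer.
- Zhang, Cai, and Wu [15] and Li and Shkolnik [8] allow noise, and bound the distance from a computed subspace to an underlying incoherent one.

None of these results determines the local minimizers of (1.1). Our main result, Theorem 3.3, shows that there is only one, up to rotation, whenever $A$ is a correlation matrix with
$$\lambda_k(A)-\lambda_{k+1}(A)>2+\min\{1,\,2s,\,2/s\},\qquad s=\lambda_{k+1}(A),\tag{1.2}$$
where the minimum is 0 if $s=0$. In particular a gap greater than 3 suffices for all $n$ and $k$. No further assumption is made on the residual, the eigenvectors, or the ratio $\lambda_1/\lambda_k$, and the constraints may be active.

In section 2 we give a test for global optimality that holds for every symmetric $A$ and contains the positive definiteness result of [2]. The main theorem is proved in section 3, and in section 4 we show how to compute the minimizer. Section 5 gives examples showing that the constant 2 in (1.2) cannot be reduced and that semidefiniteness cannot be dropped. Section 6 contains conclusions.

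We write $\langle A,B\rangle=\operatorname{trace}(B^TA)$, order eigenvalues nonincreasingly, and use $\succeq$ for the semidefinite ordering. The vector of ones is $e$.

## 2. Symmetric problem

For $X\in\Omega$ let $L=XX^T$, with diagonal elements $\ell_i$, and call $i$ *active* if $\ell_i=1$. The gradients of the active constraints are linearly independent, so every local minimizer is *stationary*: there is a diagonal $\Lambda\succeq0$, zero at the inactive indices, such that
$$NX=0,\qquad N=\operatorname{off}(A-L)-\Lambda.\tag{2.1}$$
At a stationary point
$$A-\Psi=L+N,\qquad\Psi=\operatorname{diag}(\psi_i):=I-\operatorname{diag}(L)+\Lambda\succeq0.\tag{2.2}$$
Let $P=(p_{ij})$ be the orthogonal projector onto $\operatorname{range}(X)$, let $Q=I-P$, and put
$$\sigma=\lambda_k(L),\qquad\nu=\lambda_1(N)\ge0.$$
Half the Hessian form of the Lagrangian $f(X)+2\langle\Lambda,XX^T-I\rangle$ is
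$$H(V)=\|\operatorname{off}(T)\|_F^2-2\langle N,VV^T\rangle,\qquad T=XV^T+VX^T.\tag{2.3}$$
We call $X$ *nondegenerate* if $H(V)>0$ except in the directions of rotation $V=XS$, $S^T=-S$. We call $X$ a *strict saddle point* if $H(V)<0$ for some $V$ with $t_{ii}=0$ for all active $i$. By the second order necessary conditions [11, Chap. 12], a strict saddle point is not a local minimizer.

We begin with an inequality that holds on the whole of $\Omega$.

**LEMMA 2.1.** *If $X,Y\in\Omega$ and $\sigma=\lambda_k(XX^T)\ge2$ then*
$$\|\operatorname{off}(YY^T-XX^T)\|_F^2\ge2(\sigma-2)\|QY\|_F^2.$$

*Proof.* Let $M=YY^T$ have orthonormal eigenvectors $w_l$ and eigenvalues $\mu_l$, with $\mu_l=0$ for $l>k$. Put $W_1=[w_1,\dots,w_k]$, and choose $W_2=[w_{k+1},\dots,w_n]$ so that $W_2^TPW_2$ is diagonal. Let $t_l=\|Qw_l\|_2^2$ for $l\le k$ and $t_l=\|Pw_l\|_2^2$ for $l>k$.

Write $P=UU^T$ with $U^TU=I_k$. As $U^TW_1$ is square, $W_1^TQW_1$ has the same eigenvalues as $I-U^TW_1W_1^TU=U^TW_2W_2^TU$, and hence the same nonzero eigenvalues as $W_2^TPW_2$. For the convex function $h(t)=3t^2/(1+t)$ it follows that
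$$\sum_{l>k}t_l=\sum_{l\le k}t_l,\qquad\sum_{l>k}h(t_l)\ge\sum_{l\le k}h(t_l).\tag{2.4}$$

Let $\Delta=M-L$, $D=\operatorname{diag}(\Delta)=\operatorname{diag}(d_i)$, and $z_l=Dw_l$. Put $c_l=0$ for $l\le k$ and $c_l=t_l$ for $l>k$. Since $\ell_i,m_{ii}\in[0,1]$, we have $\ell_i+m_{ii}\le2-|d_i|\le2-d_i^2$. Also
$$\operatorname{trace}(D^4)\ge\sum_l\|z_l\|_2^4\ge\sum_l(2c_l\|z_l\|_2^2-c_l^2).$$
Hence
$$2\|D\|_F^2\ge\operatorname{trace}\big(D(L+M)D+D^4\big)\ge\sum_l\big(z_l^T(L+(\mu_l+2c_l)I)z_l-c_l^2\big).$$
Insert this in $\|\operatorname{off}(\Delta)\|_F^2=\sum_l(\|\Delta w_l\|_2^2-2z_l^T\Delta w_l)+\|D\|_F^2$, use $\Delta w_l=(\mu_lI-L)w_l$, and minimize over each $z_l$. We obtain
$$\|\operatorname{off}(\Delta)\|_F^2\ge\sum_l\Big(w_l^T\phi_l(L)w_l-\frac{c_l^2}2\Big),\qquad\phi_l(x)=(x-\mu_l)^2\Big(1-\frac2{x+\mu_l+2c_l}\Big),$$
where $\phi_l(0)=0$ if $\mu_l=0$.

For $l>k$ and $x\ge\sigma$,
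$$\phi_l(x)=x^2-2x+\frac{4t_lx}{x+2t_l}\ge\sigma(\sigma-2)+\frac{4t_l}{1+t_l},$$
so the $l$th summand is at least $\sigma(\sigma-2)t_l+h(t_l)$. In view of (2.4) and $\|QY\|_F^2=\sum_{l\le k}\mu_lt_l$, it remains to show for $l\le k$ that
$$r:=w_l^T\phi_l(L)w_l+(\sigma-2)(\sigma-2\mu_l)t_l\ge-h(t_l).$$
With $t=t_l$ and $\delta=\sigma-\mu_l$, and using $\phi_l(0)=\mu_l^2-2\mu_l$, we have
$$r\ge-t\delta(2-\delta)+(1-t)\inf_{x\ge\sigma}\phi_l(x).$$
The infimum is nonnegative, so $r\ge-t$, and $r\ge0$ unless $0<\delta<2$. In that case $x+\mu_l\ge4-\delta$ for $x\ge\sigma$, so the infimum is at least $\delta^2(2-\delta)/(4-\delta)$. Then
$$r\ge-\frac{2-\delta}{4-\delta}\,\delta(4t-\delta)\ge-2t^2.$$
Since $\min\{t,2t^2\}\le h(t)$ on $[0,1]$, the result follows. $\square$

The next lemma uses divided differences, as in the Daleckii–Krein formula for the derivative of a matrix function [6, Chap. 3]. Let $B$ and $B'$ be symmetric, with ordered eigenvalues $\beta_j$, $\beta_l'$ and orthonormal eigenvectors $u_j$, $u_l'$. Suppose that
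$$\beta_k,\beta_k'\ge s+\gamma,\qquad\beta_{k+1},\beta_{k+1}'\le s,\qquad\text{where }s\ge0,\ \gamma>0.\tag{2.5}$$
Let $L=\sum_{j\le k}\beta_ju_ju_j^T$ be the *leading part* of $B$, and let $L'$ be that of $B'$. Define
$$\kappa_{jl}=\begin{cases}1,&j,l\le k,\\ \beta_j/(\beta_j-\beta_l'),&j\le k<l,\\ \beta_l'/(\beta_l'-\beta_j),&l\le k<j,\\0,&j,l>k,\end{cases}\qquad K(D)=\sum_{j,l}\kappa_{jl}(u_j^TDu_l')^2.$$
Let $\rho$ be the maximum of $K(D)$ over diagonal $D$ with $\|D\|_F=1$.

**LEMMA 2.2.** *Assume* (2.5).

(a) $\rho\le(\max_i\ell_i+\max_i\ell_i')/\gamma$.

(b) *If $D=B-B'$ is diagonal then*
$$\langle D,L-L'\rangle=K(D),\quad\|\operatorname{diag}(L-L')\|_F^2\le\rho K(D),\quad\|L-L'\|_F^2\le K(D)\max_{j,l}\kappa_{jl}.$$

(c) *If $X$ is stationary, $B=B'=A-\Psi$ has leading part $XX^T$, and $\rho<1$, then $X$ is nondegenerate.*

*Proof.* We have $\gamma\kappa_{jl}\le\beta_j1_{j\le k}+\beta_l'1_{l\le k}$. Thus $\gamma K(D)\le\operatorname{trace}(D(L+L')D)$, which gives (a).

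For (b), note that $u_j^T(L-L')u_l'=\kappa_{jl}\,u_j^TDu_l'$. This gives the first and third statements. For $E=\operatorname{diag}(L-L')$ the Cauchy–Schwarz inequality gives $\|E\|_F^4=\langle E,L-L'\rangle^2\le K(E)K(D)$, and the second follows.

For (c), rotate $X$ so that its columns are $\beta_j^{1/2}u_j$. Then $u_l^TTu_j=\beta_j^{1/2}u_l^TVe_j$ for $j\le k<l$, and $QTQ=0$. Hence
$$\|T\|_F^2-2\langle N,VV^T\rangle=\|PTP\|_F^2+2\sum_{j\le k<l}\Big(1-\frac{\beta_l}{\beta_j}\Big)(u_l^TTu_j)^2.\tag{2.6}$$
The right-hand side is $\zeta=\sum_{\kappa_{jl}\ne0}(u_j^TTu_l)^2/\kappa_{jl}$. By the Cauchy–Schwarz inequality again, $\|\operatorname{diag}(T)\|_F^2\le\rho\zeta$. So $H(V)\ge(1-\rho)\zeta$, which is positive unless $T=0$. As $X$ has full rank, $T=0$ only for directions of rotation. $\square$

**THEOREM 2.3.** *Let $A$ be symmetric and let $X$ be a stationary point of* (1.1) *with $\sigma-\nu>2$. Then $X$ is nondegenerate,*
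$$f(Y)-f(X)\ge\frac{\sigma-\nu-2}{\sigma-2}\,\|C(Y)-C(X)\|_F^2\quad\text{for all }Y\in\Omega,\tag{2.7}$$
*and the global minimizers are precisely the rotations of $X$. The constant 2 in the hypothesis cannot be reduced.*

*Proof.* Nondegeneracy follows from Lemma 2.2(a) and (c) with $s=\nu$ and $\gamma=\sigma-\nu$.

Let $\Delta=YY^T-L$. Since $\langle\Lambda,\Delta\rangle\le0$, $NL=0$, and $N\preceq\nu Q$,
$$f(Y)-f(X)=\|\operatorname{off}(\Delta)\|_F^2-2\langle N+\Lambda,\Delta\rangle\ge\|\operatorname{off}(\Delta)\|_F^2-2\nu\|QY\|_F^2.$$
Lemma 2.1 now gives (2.7). If $f(Y)=f(X)$ then $\Delta$ is diagonal and $QY=0$, so $\Delta=\Delta P$. But $p_{ii}\le\ell_i/\sigma<1/2$, so $\|\Delta P\|_F^2\le\|\Delta\|_F^2/2$. Hence $\Delta=0$.

For the last statement take $k=1$, $n\ge4$, and $x=ce$ with $0<c<1$. Choose a nonzero symmetric $N$ with zero diagonal and $Ne=0$, scaled so that $\nu=(n-2)c^2+\epsilon$ with $\epsilon>0$. Then $x$ is stationary for $A=C(x)+N$, and $\sigma-\nu=2c^2-\epsilon$. A unit eigenvector $v$ of $N$ for $\nu$ gives $H(v)=-2\epsilon$, so $x$ is not even a local minimizer. $\square$

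To recover the positive definiteness result of [2], let $k=1$ and $A=C(x)$. Then $N=0$ and $H(v)=\|\operatorname{off}(xv^T+vx^T)\|_F^2$. Whether this form is definite is unaffected by a positive diagonal scaling of $x$, so we may take the nonzero elements of $x$ to be $\pm1$. The condition $\sigma-\nu>2$ then says exactly that there are at least three of them.

## 3. Semidefinite problem

In this section and the next $A$ is a correlation matrix, and
$$\alpha=\lambda_k(A),\qquad s=\lambda_{k+1}(A).$$
We first show that semidefiniteness bounds the multipliers at every stationary point.

**LEMMA 3.1.** *If $\Psi$ is diagonal, $P$ is an orthogonal projector commuting with $A-\Psi$, and $L=(A-\Psi)P$, then*
$$0\le(QAQ)_{ii}=1-\ell_i+\sum_jp_{ij}^2(\psi_j-2\psi_i).\tag{3.1}$$
*At a stationary point, $\tau:=\max_i\psi_i\le1$, and $\psi_i\le\tau/2$ for every active $i$.*

*Proof.* To obtain (3.1), take the diagonal of $QAQ=A-\Psi-L+Q\Psi Q$ and use $p_{ii}=\sum_jp_{ij}^2$. At a stationary point an active $i$ has $p_{ii}>0$, and (3.1) gives $0\le p_{ii}(\tau-2\psi_i)$. If $\tau>0$ it is therefore attained at an inactive index, where $\psi_i=1-\ell_i\le1$. $\square$

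By Weyl's inequality, every stationary point satisfies
$$\lambda_k(A-\Psi)\ge\alpha-\tau\ge\alpha-1,\qquad\lambda_{k+1}(A-\Psi)\le s.\tag{3.2}$$
Hence if $\sigma>s$ then $L$ is the leading part of $A-\Psi$. The next result deals with the remaining stationary points. As in the analysis of principal components by Baldi and Hornik [1], we turn the weakest factor towards a stronger unused direction. Here we must do so without violating the active constraints, of which there may be many.

**THEOREM 3.2.** *If $A$ is a correlation matrix with $\alpha-s>2$, then every stationary point with $\sigma\le s$ is a strict saddle point.*

*Proof.* If $\sigma=0$ then $\operatorname{rank}(L)<k$, so by (2.2) and (3.2) there is a $v$ with $v^TNv>0$. For $c\ne0$ with $Xc=0$, the direction $V=vc^T$ has $T=0$ and $H(V)<0$.

Now let $\sigma>0$. After a rotation $X=U\Sigma^{1/2}$, where $U^TU=I$ and $\Sigma$ is diagonal with last element $\sigma$. Put $u=Ue_k$, $R=QAQ$, and $\theta=\lambda_1(R)$.

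We first show that
$$\theta>\sigma+2.\tag{3.3}$$
Let $t=u^T\Psi u\in[0,1]$ and $\mu=u^TAu=\sigma+t$. Let $r=\|Au-\mu u\|_2=\|\Psi u-tu\|_2$, so that $r^2\le t(1-t)$. From $(A-sI)(A-\alpha I)\succeq0$ we have
$$(\alpha-\mu)(\mu-s)\le r^2.$$
Suppose that (3.3) fails. The space $\operatorname{span}(u)\oplus\operatorname{range}(Q)$ has dimension $n-k+1$, and $\|QAu\|_2\le r$. By the Courant–Fischer theorem $\alpha$ is at most the larger eigenvalue of
$$\begin{bmatrix}\mu&r\\r&\sigma+2\end{bmatrix}.$$
Since $\alpha$ exceeds both diagonal elements, $(\alpha-\mu)(\alpha-\sigma-2)\le r^2$. Adding the two inequalities gives
$$(\alpha-\mu)(\alpha-s-2+t)\le2t(1-t).$$
But $\alpha-\mu>2-t$, so the left-hand side exceeds $(2-t)t$. This contradiction proves (3.3).

Next let $\mathcal D$ be the space of diagonal matrices $D=\operatorname{diag}(d_i)$ that vanish at the inactive indices. We claim that
$$\operatorname{trace}(DRD)\le\|QDU\|_F^2,\qquad D\in\mathcal D.\tag{3.4}$$
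The right-hand side equals $\sum_{i<j}p_{ij}^2(d_i-d_j)^2$. By (3.1) the left-hand side equals $\sum_{i,j}p_{ij}^2d_i^2(\psi_j-2\psi_i)$, in which the terms with $i=j$ are nonpositive. So it suffices to check that
$$d_i^2(\psi_j-2\psi_i)+d_j^2(\psi_i-2\psi_j)\le(d_i-d_j)^2.$$
If $d_i$ or $d_j$ is zero this follows from $0\preceq\Psi\preceq I$. Otherwise both indices are active, so $(\psi_i,\psi_j)\in[0,1/2]^2$, and by linearity we need only check the vertices. At $(0,0)$ and $(1/2,1/2)$ the left-hand side is nonpositive. At $(0,1/2)$ the inequality reduces to $(d_i-2d_j)^2\ge0$, and $(1/2,0)$ is symmetric. This proves (3.4).

Let $w=Qw$ be a unit eigenvector of $R$ for $\theta$, and put $Z_0=we_k^T$. Since $R\succeq\theta ww^T$, (3.4) gives
$$\langle Z_0,QDU\rangle^2=(w^TDu)^2\le\|Dw\|_2^2\le\theta^{-1}\|QDU\|_F^2,\qquad D\in\mathcal D.$$
The component $Z$ of $Z_0$ orthogonal to $\{QDU:D\in\mathcal D\}$ therefore satisfies $Z=QZ$ and
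$$c:=\|Z\|_F^2=\langle Z,Z_0\rangle\ge1-1/\theta>0.$$
Take $V=Z\Sigma^{-1/2}$. Then $T=UZ^T+ZU^T$ is orthogonal to $\mathcal D$, so $t_{ii}=0$ for all active $i$, and $\|T\|_F^2=2c$. From $N=R-Q\Psi Q\succeq\theta ww^T-I$ we obtain $\langle N,VV^T\rangle\ge(\theta c^2-c)/\sigma$. Hence, by (3.3),
$$H(V)\le\frac{2c}\sigma(\sigma+1-\theta c)\le\frac{2c}\sigma(\sigma+2-\theta)<0.\qquad\square$$

We can now prove the main result.

**THEOREM 3.3.** *Let $A$ be a correlation matrix satisfying* (1.2). *Then* (1.1) *has exactly one local minimizer up to rotation. It is global and nondegenerate, and every other stationary point is a strict saddle point.*

*Proof.* A global minimizer exists, and by Theorem 3.2 it has $\sigma>s$. By the same theorem it suffices to show that stationary points with $\sigma>s$ are nondegenerate and unique up to rotation.

Let $X$ and $X'$ be two such points, possibly equal. By (3.2), Lemma 2.2 applies to $B=A-\Psi$ and $B'=A-\Psi'$. We show below that $\rho<1$. Nondegeneracy then follows from Lemma 2.2(c). For uniqueness, note that
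$$D=B-B'=\operatorname{diag}(L-L')+\Lambda'-\Lambda,$$
and that $\langle\Lambda'-\Lambda,L-L'\rangle\le0$ by feasibility and complementarity. Lemma 2.2(b) gives
$$K(D)\le\|\operatorname{diag}(L-L')\|_F^2\le\rho K(D).$$
So $K(D)=0$ and $L=L'$.

*Case* 1: $1/2\le s\le2$. Here (2.5) holds with $\gamma=\alpha-s-1>2$, and Lemma 2.2(a) gives $\rho<1$.

*Case* 2: $s<1/2$. We show that $\tau\le2s$ at $X$, and likewise at $X'$. Then (2.5) holds with $\gamma=\alpha-3s>2$, and again $\rho<1$.

Suppose $\psi_i=\tau>0$. By Lemma 3.1 the index $i$ is inactive, so $n_{ii}=0$ and $\sigma p_{ii}\le\ell_i=1-\tau$. Also $\sigma-s>2-\tau$ by (3.2). Thus $p_{ii}<1$, so $\operatorname{range}(P)+\operatorname{span}(e_i)$ has dimension $k+1$ and contains a unit vector $y$ with $y^TAy\le s$. On this space $y^TNy=0$, so (2.2) gives
$$(\sigma-s)\|Py\|_2^2+\tau y_i^2\le s\|Qy\|_2^2.$$
In particular $Qy$ is a nonzero multiple of $Qe_i$. By the Cauchy–Schwarz inequality,
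$$(1-p_{ii})\|Qy\|_2^2=(y_i-e_i^TPy)^2\le\Big(\frac1\tau+\frac{p_{ii}}{\sigma-s}\Big)s\|Qy\|_2^2.$$
Hence $1\le s/\tau+\sigma p_{ii}/(\sigma-s)\le s/\tau+1/2$, as required.

*Case* 3: $s>2$. Let $g(x)=x^2/(x+1)$ for $x>0$ and $g(x)=0$ otherwise. Fix $i$ and put
$$y=\sum_{\beta_j>0}\frac{\beta_j}{\beta_j+1}(u_j^Te_i)u_j.$$
Then $y^TAy\le y^T(B+I)y=g(B)_{ii}$. Since $e_i^TAu_j=(\beta_j+\psi_i)u_j^Te_i$, we also have $e_i^TAy\ge g(B)_{ii}$. Thus
$$0\le(e_i-y)^TA(e_i-y)\le1-g(B)_{ii}.$$
The same holds for $B'$, so for diagonal $D$
$$\sum_{j,l}\big(g(\beta_j)+g(\beta_l')\big)(u_j^TDu_l')^2\le2\|D\|_F^2.$$
It is therefore enough to show that $2\kappa_{jl}<g(\beta_j)+g(\beta_l')$ whenever $\kappa_{jl}\ne0$.

Put $\epsilon=2/s$. Each of the $k$ leading eigenvalues $x$ of $B$ or $B'$ satisfies $x\ge s+1+\epsilon\ge4$. Since $g(x)>x-1$, this settles the pairs with $\kappa_{jl}\le1$. For the others it suffices that
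$$x+z-2-\frac{2x}{x-z}\ge0,\qquad0\le z\le s.$$
The left-hand side is increasing in $x$ and concave in $z$. At $z=0$ it equals $x-4$. At $z=s$ and $x=s+1+\epsilon$ it equals $(1-\epsilon)^2/(1+\epsilon)$. Both values are nonnegative. $\square$

The theorem gives an explicit neighborhood of the matrices that can be fitted exactly. For $Z\in\Omega$ we have $\lambda_k(C(Z))\ge\lambda_k(ZZ^T)$ and $\lambda_{k+1}(C(Z))\le1$. So Theorem 3.3 applies to every correlation matrix $A$ with
$$\|A-C(Z)\|_2<\tfrac12\lambda_k(ZZ^T)-2.$$

## 4. Numerical method

The principal factors method, described in [2, sect. 5], computes the leading part $L$ of $A-\Psi$ and then sets $\psi_i=1-\ell_i$. It takes no account of the constraints. We replace the update by
$$\psi_i^+=\max\{1-\ell_i,\ \psi_i+\ell_i-1\},\qquad i=1:n.\tag{4.1}$$
At the minimizer the two arguments are the slack and the multiplier of the $i$th constraint. The update and the first estimate in the following proof are modeled on Douglas–Rachford splitting [10].

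**THEOREM 4.1.** *Let $A$ be a correlation matrix with $\alpha-s\ge4$, let $\lambda_1=\lambda_1(A)$, and let $X_*$ solve* (1.1). *For any diagonal $\Psi_0$ with $0\preceq\Psi_0\preceq I$, the leading parts $L_m$ of the matrices $A-\Psi_m$ generated by* (4.1) *satisfy*
$$\|L_m-X_*X_*^T\|_F^2\le\frac{n\lambda_1}4\Big(1+\frac1{12\lambda_1}\Big)^{-m}.$$

*Proof.* If $0\preceq\Psi\preceq I$ then $\psi_i^+\ge\psi_i/2\ge0$. Also $\psi_i+\ell_i-1=-(Q(A-\Psi)Q)_{ii}\le1$. So $0\preceq\Psi_m\preceq I$ for all $m$. By (3.1), every iterate has $\ell_i\le1+p_{ii}(1-p_{ii})\le5/4$.

Apply Lemma 2.2 to $B=A-\Psi_*$ and $B'=A-\Psi_m$ with $\gamma=3$, which gives $\rho\le3/4$. Put $d=\psi-\psi^*$, $\delta=\ell^*-\ell$, and $K=K(\operatorname{diag}(d))$. Then $d^T\delta=K$ and $\|\delta\|_2^2\le3K/4$. Since $\psi^*$ is a fixed point of (4.1), the new error $d^+=\psi^+-\psi^*$ satisfies $|d_i^+|\le\max\{|\delta_i|,|d_i-\delta_i|\}$. Therefore
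$$\|d^+\|_2^2\le\|\delta\|_2^2+\|d-\delta\|_2^2\le\|d\|_2^2-K/2.\tag{4.2}$$

For $j\le k$ we have $\kappa_{jl}\ge\beta_j/(\beta_j+1)\ge3/4$, so
$$K\ge\frac34\sum_ip_{ii}^*d_i^2\ge\frac3{4\lambda_1}\sum_i\ell_i^*d_i^2.$$
If $\ell_i^*<1/2$ then $\psi_i^*=1-\ell_i^*>\ell_i^*$. Since $\psi_i+\ell_i-1\le\ell_i$, it follows that $\delta_i\le d_i^+\le|\delta_i|$ for such $i$. Hence, using $\lambda_1\ge4$,
$$\|d^+\|_2^2\le3\|\delta\|_2^2+2\sum_{\ell_i^*\ge1/2}d_i^2\le\Big(\frac94+\frac{16\lambda_1}3\Big)K\le6\lambda_1K.$$
With (4.2) this gives $(1+1/(12\lambda_1))\|d^+\|_2^2\le\|d\|_2^2$. Initially $\|d\|_2^2\le n$, and by Lemma 2.2(b)
$$\|L_m-X_*X_*^T\|_F^2\le\frac{\lambda_1}3K\le\frac{\lambda_1}4\|d\|_2^2.\qquad\square$$

Since $\lambda_1\le n$, an error of at most $\epsilon$ is reached after $O(n\log(n/\epsilon))$ iterations.

## 5. Examples

We construct correlation matrices that have a nonglobal local minimizer and a gap arbitrarily close to 2, first with $s\to0$ and then with $s\to\infty$. In both limits the right-hand side of (1.2) tends to 2.

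**5.1. Small $s$.** Let $n=4$, $k=2$, $0<a<1$, and
$$A=\begin{bmatrix}A_1&\epsilon G\\\epsilon G^T&A_1\end{bmatrix},\qquad A_1=\begin{bmatrix}1&a\\a&1\end{bmatrix}.$$
For small $\epsilon$ this is a correlation matrix. As $\epsilon\to0$ we have $\alpha-s\to2a$ and $s\to1-a$. With $\xi(r)=(1-ar)/(1-a^2)$, define $G$ by the identity
$$[r,\,-1]\,G\,[r',\,-1]^T=1+\xi(r)+\xi(r')-3\xi(r)\xi(r').$$
Let $w(r)=[r,-1]^T/\sqrt{1+r^2}$ and $F(r,r')=2(w(r)^TGw(r'))^2$. On the square $[a,1/a]^2$ the function $F$ vanishes at $(a,a)$ and has a positive strict local minimum at $(1/a,1/a)$.

On $\Omega_0=\{X\in\Omega:f(X)\le a^2\}$ the rows $y_i$ of $X$ are nonzero, so $\pi(X)=(\|y_2\|_2/\|y_1\|_2,\ \|y_4\|_2/\|y_3\|_2)$ is continuous there. We need two facts about the limit $\epsilon\to0$.

1. For each $(r,r')$ in the square there are $X\in\Omega$ with $\pi(X)\to(r,r')$ and $f(X)/\epsilon^2\to F(r,r')$. To see this, let $x=\sqrt{a/r}\,[1,r]^T$ and $w=w(r)$, and define $x',w'$ similarly. Write $G-(w^TGw')ww'^T=xp^T+p'x'^T$. For a sufficiently large constant $c$, take
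$$X=(1-c\epsilon^2)\begin{bmatrix}x&\epsilon p'\\\epsilon p&x'\end{bmatrix}.$$

2. If $X\in\Omega$, $f(X)=O(\epsilon^2)$, and $\pi(X)\to(r,r')$, then $(r,r')$ lies in the square and $\liminf f(X)/\epsilon^2\ge F(r,r')$. Indeed, the $2\times2$ blocks $X_1,X_2$ of $X$ have norms bounded away from zero, and $X_1X_2^T=O(\epsilon)$. So their smaller singular values are $O(\epsilon)$. In the limit the rows of each block are parallel, have inner product $a$, and have norms at most 1, which places $(r,r')$ in the square. The corresponding left singular vectors $w_1,w_2$ tend to $w(r),w(r')$ up to sign, and $w_1^TX_1X_2^Tw_2=O(\epsilon^2)$. Now use $f(X)\ge2(w_1^T(\epsilon G-X_1X_2^T)w_2)^2$.

Minimize $f$ over those $X\in\Omega_0$ for which $\pi(X)$ lies in a small closed disc about $(1/a,1/a)$. By these two facts the minimizers satisfy $\pi(X)\to(1/a,1/a)$ and $f(X)/\epsilon^2\to F(1/a,1/a)>0$. For small $\epsilon$ they are therefore local minimizers on $\Omega$, whereas the global minimum is $o(\epsilon^2)$. Finally let $a\to1$.

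**5.2. Large $s$.** Fix $\gamma\in(0,1)$. For a large integer $t$ put
$$k=2t^4,\quad\sigma=t^2,\quad\nu=\sigma+\gamma,\quad\omega=t^{-3},\quad\eta=(1-1/t)\omega.$$
We first work in $(\mathbb R^k\otimes\mathbb R^2)\oplus\operatorname{span}(z)$, where $z$ is a unit vector. Call the $k$ coordinates $e_i\otimes e_1$ *strong* and the other $k+1$ *weak*. Let $\Pi=I_k-ee^T/k$, and let $\chi\perp e$ have elements $\pm k^{-1/2}$. With $p=[\sqrt\omega,\sqrt{1-\omega}]^T$ and $q=[\sqrt{1-\omega},-\sqrt\omega]^T$, define
$$u=k^{-1/2}e\otimes e_1,\qquad v=\sqrt\varphi\,\chi\otimes q+\sqrt{1-\varphi}\,z,$$
$$L_0=\beta\,\Pi\otimes pp^T+\sigma uu^T,\qquad N_0=\nu vv^T-\eta(\Pi-\chi\chi^T)\otimes qq^T.$$
Choose $\beta$ and $\varphi$ so that the strong diagonal elements of $L_0$ and $N_0$ are $1$ and $-\omega^2$, respectively. This gives $\beta\sim t^3$ and $\varphi\sim2/t$. Note that $\operatorname{rank}(L_0)=k$ and $N_0L_0=0$.

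Let $\Psi_0$ be diagonal, with elements $\omega^2$ at the strong coordinates and 1 at the weak ones. Then $A_0=L_0+N_0+\Psi_0$ is positive definite. Indeed, on the invariant subspace $\operatorname{range}(\Pi-\chi\chi^T)\otimes\mathbb R^2$ this follows from
$$\det(\beta pp^T-\eta qq^T+e_2e_2^T)=(\beta+1-\omega)\omega/t-\omega(1-\omega)>0,$$
and on its orthogonal complement $N_0\succeq0$.

Next we spread the weak coordinates over $m$ coordinates, where $m$ is a power of 2 that is sufficiently large in terms of $t$. To do so, map an orthonormal eigenbasis of the weak diagonal block of $N_0$ to $k+1$ columns of an orthogonal Hadamard matrix of order $m$. Let $L$ be the image of $L_0$. The weak diagonal elements of the image of $N_0$ are equal and of size $O(1/m)$. Remove them by subtracting an $O(1/m)$ multiple of the projector onto the orthogonal complement of the embedded space, and call the result $N$.

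Put $A=I+\operatorname{off}(L+N)$ and write $L=XX^T$. Then $X$ is stationary, and its active indices are the strong ones, each with multiplier $\omega^2>0$. At the weak indices $\ell_i$ and $p_{ii}$ are $O(1/m)$. So $A$ is orthogonally similar to a matrix within $O(1/m)$ of $A_0\oplus I$ in the 2-norm, and hence is a correlation matrix.

As $t\to\infty$, both $Au-\sigma u$ and $Av-(\nu+1)v$ tend to zero, while $\lambda_{k-1}(A)\ge\beta$ and $\lambda_{k+2}(A)\le1+o(1)$. Therefore $s=\sigma+o(1)$ and $\alpha-s\to1+\gamma$.

To see that $X$ is a local minimizer, let $V$ satisfy $t_{ii}=0$ at the strong indices. Write $T=\xi(uv^T+vu^T)+T'$ with $u^TT'v=0$. The identity (2.6) holds with $u_1,\dots,u_k$ spanning $\operatorname{range}(X)$, whatever the order of the eigenvalues, and gives
$$\|T\|_F^2-2\langle N,VV^T\rangle\ge(1-o(1))\|T'\|_F^2-2\gamma\xi^2/\sigma.$$
Let $D$ be diagonal, with strong part $\sqrt k\,\chi$ and weak part zero. From $\langle T,D\rangle=0$ and $QT'Q=0$ we obtain
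$$4\xi^2\varphi(1-\omega)=\langle T',D\rangle^2\le2\|PD\|_F^2\|T'\|_F^2.$$
Here $\|PD\|_F^2=(k-1)\omega+1\sim\sigma\varphi$, so $2\xi^2/\sigma\le(1+o(1))\|T'\|_F^2$. Moreover $t_{ii}=e_i^T(2I-P)TPe_i$, so $\|\operatorname{diag}(T)\|_F^2=O(1/m)\|T\|_F^2$. Thus
$$H(V)\ge(1-\gamma-o(1))\|T'\|_F^2,$$
which for large $t$ is positive unless $T=0$.

The second order sufficient conditions [11, Chap. 12] therefore hold on the subspace of $Y$ for which $X^TY$ is symmetric. By the polar decomposition, every matrix near $X$ has a nearby rotation in this subspace. So $X$ is a local minimizer.

It is not global. A matrix $Y$ with $YY^T=L-\sigma uu^T+\nu vv^T$ is feasible, since $\nu\varphi<\sigma$, and
$$f(Y)\le\|N\|_F^2-\nu^2+\sigma^2<\|N\|_F^2-k\omega^4=f(X).$$
Finally let $\gamma\to1$. As $\sigma=\lambda_{k+1}(A-\Psi)\le s$, this example also shows that the constant in Theorem 3.2 is best possible.

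**5.3. Indefinite matrices.** No gap is large enough for Theorem 3.3 to hold for all symmetric $A$. Let $k=1$, let $n\ge6$ be even, and let $u,v$ be orthogonal vectors with elements $\pm1$. The matrix $A=4uu^T+2vv^T-5I$ has unit diagonal and gap $2n$. The vertex $v$ of $\Omega$ is stationary with $\Lambda=(n-5)I$, so it is a strict local minimizer. However, $f(v)-f(u)=4n^2$.

## 6. Conclusions

The local one factor result of [2] extends to a global result for any number of factors. For any symmetric $A$, Theorem 2.3 can certify a stationary point as the global minimizer from just two eigenvalues. For a correlation matrix, such as a sample correlation matrix or the output of a nearest correlation matrix algorithm [7], condition (1.2) can be checked in advance. It guarantees that any method that finds a local minimizer has solved the problem.

The smallest constant gap above which the conclusion of Theorem 3.3 holds for all correlation matrices lies between 2 and 3. We have shown that the threshold tends to 2 for small and for large $\lambda_{k+1}$, but we have not determined whether the last term in (1.2) can be removed altogether.
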